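\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Extended State Observer with a Built-In Forecaster: From White-Noise Performance to Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One nonlinear term is added to the general model-based extended state observer (GMB-ESO) and is shown to convert white-noise performance into a worst-case guarantee. The plant is a known single-input single-output linear discrete-time system with exact measurements. Its total disturbance has increments bounded by one and reaches the output with relative degree $r$ and stable invariant zeros. For $r=1$, any given stable linear response to the estimation error can be kept, at all times and in any given norm, within $13$ times the mean size it has under the linear observer when the increments are unit Gaussian white noise. For general $r$, the constant depends on $r$ alone. Then, for a matched disturbance and a regular Euclidean performance output, the least peak achievable by any causal controller is shown to lie between $\sigma$ and $13\sqrt r\,(1+\sqrt{\pi\ln r})\,\sigma$, where $\sigma$ is the optimal $H_2$ cost. The factor $\sqrt r$ is necessary. For fixed $r$, one Riccati equation thus gives the value of this nonlinear peak-to-peak control problem within a constant factor, whatever the order $n$ of the plant. Finally, for $r=1$, linear time-invariant controllers can miss this value by a factor of order $\sqrt n$, and by no more.
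\end{abstract}

\section{Introduction}
\label{sec:intro}
Control theory has two ways of describing a disturbance that never dies out. The first treats it as filtered white noise and leads to the Wiener and Kalman designs, whose optimal cost is known in closed form. The second assumes only a bound and asks for the largest excursion it can cause. Actuator limits and safety constraints call for the second description, while the tools that engineers can readily compute with belong mostly to the first.

Active disturbance rejection control (ADRC) \cite{han} uses both without reconciling them. Its extended state observer (ESO) predicts that the total disturbance will keep its present value, which is the right prediction for a random walk, but the disturbance is allowed to be any signal with bounded increments. Chen, Gao, Hu and Shao \cite{chen22} made the consequence precise for their general model-based ESO (GMB-ESO). They wrote the estimation error as a convolution with the disturbance increments and proposed the resulting bound for safety-critical control. They also showed that the deadbeat observer reproduces the disturbance with the delay of an unknown input observer (UIO), which they regard as the ceiling on its performance. A multivariable version is given in \cite{chen25}.

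That ceiling concerns the error at one instant. A safety constraint depends on the accumulated response of the loop to past errors. With a linear observer, the disturbance can align its increments with the impulse response of the loop, so the peak is an $\ell_1$ norm where white noise would give an $\ell_2$ norm. Minimizing this peak is the subject of $\ell_1$ control \cite{vid,dp}. It is known that sufficiently smooth nonlinear controllers do not improve the optimal gain \cite{ds}; that other nonlinear controllers can \cite{stoor}; and that near-optimal state feedback can be computed from invariant sets \cite{bs,shamma}. These algorithms give no formula for the optimum. Invariant ellipsoids give upper bounds \cite{pf}, and the classical comparison of peak and quadratic gains loses a factor proportional to the order \cite{bd}.

Three questions therefore arise: 1) whether an ESO can prevent its errors from accumulating faster than white noise; 2) how small a peak, and how large a model uncertainty, feedback of any kind can handle; and 3) whether a linear design can do as well. They are studied here for known linear plants with exact measurements and stable invariant zeros from the disturbance to the output. Theorem \ref{thm:obs} answers the first affirmatively, up to a factor that depends only on the relative degree $r$. Theorem \ref{thm:opt} answers the second within the same factor, for matched disturbances and a regular Euclidean performance output. In that setting, with $r=1$, Theorem \ref{thm:lin} answers the third negatively. We are not aware of an earlier comparison of the optimal peak with the optimal $H_2$ cost that is free of the plant order and its time constants.

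The proof draws on vector balancing. Guo, Fang and Lu \cite{gfl} recently proved the Koml\'os conjecture by combining Banaszczyk's transform \cite{ban} with a rearrangement of densities, starting from a density used by Smirnov and Vershynin \cite{sv}. Karingula and Lovett \cite{kl} simplified the induction. Lemma \ref{lem:game} is their argument, read as a causal strategy against a bounded disturbance. The main new step is Lemma \ref{lem:inv}, which uses time invariance to pass from the cube to an arbitrary norm and from a finite sum to an invariant set. Choosing forecasts so that the errors pass a test of randomness is the idea of defensive forecasting \cite{vts}.

Section \ref{sec:eso} introduces the observer. Section \ref{sec:conn} connects its worst-case performance with white noise. Section \ref{sec:opt} treats optimal disturbance rejection, and Section \ref{sec:concl} concludes.

\section{A Model-Based ESO with a Built-In Forecaster}
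\label{sec:eso}
As in \cite{chen22}, the plant is
\begin{equation}\label{eq:plant}
x(k+1)=A_0x(k)+B_0u(k)+E_0f(k),\qquad y(k)=C_0x(k),
\end{equation}
with known real matrices, state $x\in\R^n$, and scalar input $u$, output $y$ and total disturbance $f$. Let $w(k)=f(k)-f(k-1)$. Unless stated otherwise, all systems start from rest, that is, all signals vanish for $k<0$. The unit delay is $\lambda$, the Euclidean norm is $|\cdot|$, and a matrix is stable if its eigenvalues lie in the open unit disk.

\begin{assumption}\label{as1}
The pair $(A_0,C_0)$ is observable.
\end{assumption}
\begin{assumption}\label{as2}
All invariant zeros of $(A_0,E_0,C_0)$ lie in the open unit disk.
\end{assumption}

Let $r\ge1$ be the least integer with $g_0=C_0A_0^{r-1}E_0\ne0$. Let $c(\lambda)=\prod_{i=1}^{n-r}(1-\nu_i\lambda)$, where the $\nu_i$ are the invariant zeros. The zero-free channel of \cite{chen22} is the case $r=n$. Assumption \ref{as2} also admits the input-equivalent disturbance $E_0=B_0$ of a minimum-phase plant, and then $n-r$ is the order of the zero dynamics.

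The extended state $X=[x^\top,f]^\top$ satisfies
\begin{equation}\label{eq:aug}
X(k)=AX(k-1)+Bu(k-1)+Ew(k),\qquad y(k)=CX(k),
\end{equation}
where $A=\left[\begin{smallmatrix}A_0&E_0\\0&1\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}B_0\\0\end{smallmatrix}\right]$, $E=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$ and $C=[C_0,0]$. Note that $CA^jE=0$ for $j<r$ and $CA^rE=g_0$. The proposed observer is
\begin{equation}\label{eq:obs}
\begin{cases}
\hat X(k)=A\hat X(k-1)+Bu(k-1)+L\tilde y(k-1)+Em(k),\\
\bar X(k)=\hat X(k)+M\tilde y(k),\qquad \tilde y(k)=y(k)-C\hat X(k),
\end{cases}
\end{equation}
where $A-LC$ is stable, $\bar X$ is the estimate, and the scalar $m(k)$ is a forecast of $w(k)$. Setting $m=0$ and $M=0$ gives GMB-ESO. With $\eps=w-m$, the error is
\begin{equation}\label{eq:err}
X-\hat X=\bigl(I-\lambda(A-LC)\bigr)^{-1}E\,\eps .
\end{equation}

The next lemma is the connection with UIO found in \cite{chen22}, in the form needed here.

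\begin{lemma}\label{lem:uio}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\chi(\lambda)=\det(I-\lambda(A-LC))$. Then
\begin{equation}\label{eq:rec}
w(k-r)=m(k-r)+\frac{\chi(\lambda)}{g_0c(\lambda)}\,\tilde y(k).
\end{equation}
Moreover, the gains $M=A^rE/g_0$ and $L=AM$ make $A-LC$ stable and give
\begin{equation}\label{eq:dead}
X(k)-\bar X(k)=\sum_{j=0}^{r-1}A^jE\,\eps(k-j).
\end{equation}
\end{lemma}
\begin{proof}
The transfer function from $w$ to $y$ is $g_0\lambda^rc(\lambda)/\det(I-\lambda A)$. Output injection preserves the numerator, so \eqref{eq:err} gives $\tilde y=(g_0\lambda^rc/\chi)\eps$, which is \eqref{eq:rec}. For the stated gains, $(A-LC)^jE$ equals $A^jE$ for $j\le r$ and vanishes for $j>r$. Hence $\tilde y(k)=g_0\eps(k-r)$ and $\chi=c$. This proves stability and \eqref{eq:dead}.
\end{proof}

The quantity to be kept small is $\zeta=W(\lambda)(X-\bar X)$, where $W$ is a given stable causal rational filter with any number of outputs. By \eqref{eq:err}, $\zeta=\Phi(\lambda)\eps$ with
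\[
\Phi(\lambda)=W(\lambda)(I-MC)\bigl(I-\lambda(A-LC)\bigr)^{-1}E=\sum_{j\ge0}\Phi_j\lambda^j .
\]
Fix a realization $\Phi_j=HF^jb$ with $F$ stable. The \emph{forecaster} is
\begin{equation}\label{eq:fore}
m(k)=\mu\bigl(\xi(k-r)\bigr),\qquad \xi(k)=F^r\xi(k-r)+b\bigl(w(k)-m(k)\bigr),
\end{equation}
where $\xi$ lies in the reachable subspace of $(F^r,b)$ and $\mu$ is a static function to be designed. It can be implemented because $\xi(k-r)$ needs $w$ only up to time $k-r$, which the stable filter \eqref{eq:rec} supplies. There is no algebraic loop, since $CE=0$.

Let $\eta_0,\eta_1,\dots$ be independent standard Gaussian variables. If $m=0$ and $w$ is unit Gaussian white noise, the stationary law of $\zeta$ is that of
\[
\zeta^\circ=\sum_{j\ge0}\Phi_j\eta_j,\qquad \Ex|\zeta^\circ|^2=\|\Phi\|_2^2=\sum_{j\ge0}|\Phi_j|^2 .
\]

\section{The Connection between Worst-Case and White-Noise Performance}
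\label{sec:conn}
A finite forecasting game is solved first. It is then used to construct an invariant set, from which $\mu$ is obtained.

\subsection{A Forecasting Game}
For a probability density $\rho$ on $\R^d$ and $v\in\R^d$, define
\[
O_\rho(v)=\int\min\{\rho(x),\rho(x+v)\}\,dx,\qquad \Lambda_\rho(v)=\int_0^\infty O_\rho(tv)\,dt .
\]
For a nonnegative integrable function $p$ on $\R$, let $p^*$ be its right-continuous nonincreasing rearrangement on $[0,\infty)$. The superlevel sets of $p^*$ are intervals starting at $0$ with the same measures as those of $p$. Integrating over the levels gives
\begin{equation}\label{eq:rearr}
\int\min\{p_1^*,p_2^*\}\ge\int\min\{p_1,p_2\},\qquad
\int_0^\infty h\,p^*(h)\,dh=\frac12\iint\min\{p(t),p(t')\}\,dt\,dt' .
\end{equation}

The following proof uses the lift of \cite[Section 4]{gfl} and the induction of \cite[Section 3]{kl}.

\begin{lemma}\label{lem:game}
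Let $\rho$ be a bounded probability density with mean $\bar x$ that vanishes outside a compact convex set $\mathcal K\subset\R^d$. Suppose $\Lambda_\rho(v_k)>2$ for $k=1,\dots,N$. Then there are functions $m_k=m_k(w_1,\dots,w_{k-1})$ such that
\[
\bar x+\sum_{k=1}^N(w_k-m_k)v_k\in\mathcal K\qquad\text{for all }w\in[-1,1]^N .
\]
\end{lemma}
\begin{proof}
We use induction on $N$, for all $d$ at once. For $N=0$, the mean lies in $\mathcal K$.

Let $N\ge1$, $v=v_N$, $S>0$ and $\mathcal I=[-S/2,S/2]$. For each $x$, let $\tilde\rho(x,\cdot)$ be the rearrangement of $t\mapsto S^{-1}\rho(x+tv)\mathbf 1_{\mathcal I}(t)$. Then $\tilde\rho$ is a bounded probability density on $\R^{d+1}$. Since $\mathcal I$ is symmetric, its mean is $(\bar x,\bar h)$, where by \eqref{eq:rearr}
\[
\bar h=\frac1{2S}\iint_{\mathcal I^2}O_\rho\bigl((t-t')v\bigr)\,dt\,dt'=\int_0^S\Bigl(1-\frac tS\Bigr)O_\rho(tv)\,dt .
\]
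This increases to $\Lambda_\rho(v)$ as $S\to\infty$, so we may fix $S$ with $\bar h\ge2$.

If $\tilde\rho(x,h)>0$, the interval $\{t\in\mathcal I:x+tv\in\mathcal K\}$ has length at least $h$. Thus $\tilde\rho$ vanishes outside
\[
\tilde{\mathcal K}=\{(x,h): h\ge0,\ \text{and for some } t,\ \ t,\,t+h\in\mathcal I\ \text{ and }\ x+tv,\ x+(t+h)v\in\mathcal K\}.
\]
This set is compact and convex, being a projection of such a set. The first part of \eqref{eq:rearr} gives $O_{\tilde\rho}((v',0))\ge O_\rho(v')$ for every $v'$, so $\Lambda_{\tilde\rho}((v_k,0))>2$ for $k<N$.

The induction hypothesis now provides $m_1,\dots,m_{N-1}$ such that $(x,\bar h)\in\tilde{\mathcal K}$, where $x=\bar x+\sum_{k<N}(w_k-m_k)v_k$. Hence there is a number $t$, depending only on $w_1,\dots,w_{N-1}$, with $x+[t,t+2]v\subset\mathcal K$. Take $m_N=-t-1$.
\end{proof}

The hypothesis will be checked through the Fisher information $J_\rho(v)=\int_{\rho>0}(\partial_v\rho)^2/\rho$.

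\begin{lemma}\label{lem:fisher}
If $\rho$ is a compactly supported $C^1$ probability density and $J_\rho(v)<\pi/(2\eu)$, then $\Lambda_\rho(v)>2$.
\end{lemma}
\begin{proof}
First consider such a density $p$ on $\R$, with $v=1$ and differential entropy $\mathcal H$. By \eqref{eq:rearr}, $\Lambda_p$ is the mean of $p^*$, which also has entropy $\mathcal H$. The exponential law maximizes entropy on $[0,\infty)$ for a given mean, so $\Lambda_p\ge\eu^{\mathcal H-1}$. Stam's inequality \cite{stam} states that $\eu^{2\mathcal H}J_p\ge2\pi\eu$. Therefore $\Lambda_p\ge\sqrt{2\pi/(\eu J_p)}$.

For general $d$ and $v\neq0$, both $\Lambda_\rho(v)$ and $J_\rho(v)$ are averages of these quantities over the conditional densities on the lines parallel to $v$. Jensen's inequality gives $\Lambda_\rho(v)\ge\sqrt{2\pi/(\eu J_\rho(v))}>2$. For $v=0$, $\Lambda_\rho(v)=\infty$.
\end{proof}

\subsection{Invariant Sets of Gaussian Size}
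Two published results are needed. By Pr\'ekopa's theorem \cite{prek}, marginals of log-concave functions are log-concave. By Harg\'e's inequality \cite{harge}, if a probability measure has an even log-concave density with respect to a centered Gaussian measure, then the mean of a convex function under it is at most the Gaussian mean. We also use that, for a centered Gaussian vector $g$ and a linear functional $l$ with $|l|\le\|\cdot\|$,
\begin{equation}\label{eq:weak}
\Ex\,l(g)^2=\frac\pi2\bigl(\Ex|l(g)|\bigr)^2\le\frac\pi2\bigl(\Ex\|g\|\bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:inv}
Let $F$ be stable, $(F,b)$ controllable, $\|\cdot\|$ a seminorm, and $g=\sum_{j\ge0}F^jb\,\eta_j$. Suppose that either
\begin{enumerate}
\item[(a)] $\|x\|=|Hx|$ for a row vector $H$, and $\Gamma>(2\pi\eu\,\Ex|Hg|^2)^{1/2}$; or
\item[(b)] $\Gamma>12.9\,\Ex\|g\|$.
\end{enumerate}
Then there is a nonempty compact convex set $\Omega=-\Omega\subset\{\|x\|\le\Gamma\}$ such that, for each $x\in\Omega$, some $m\in\R$ satisfies
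\begin{equation}\label{eq:inv}
Fx+b(w-m)\in\Omega\qquad\text{for all }|w|\le1 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a finite horizon.} Let $\Omega_0\subset\{\|x\|\le\Gamma\}$ be compact, convex and symmetric. Following \cite{bert}, put
\[
\Omega_{j+1}=\{x\in\Omega_0:\ \text{for some }m,\ Fx+b(w-m)\in\Omega_j\text{ for all }|w|\le1\}.
\]
Thus $\Omega_j$ consists of the states that can be kept in $\Omega_0$ for $j$ steps. These sets are compact, convex, symmetric and decreasing. If none is empty, their intersection $\Omega$ is nonempty. It satisfies \eqref{eq:inv}, because for $x\in\Omega$ the permissible values of $m$ form nested nonempty compact intervals. It remains to choose $\Omega_0$ so that no $\Omega_j$ is empty.

\emph{Step 2: case (a).} Let $\Omega_0=\{x:|Hx|\le\Gamma,\ |x|_\infty\le\Gamma'\}$. For $\eps=(\eps_0,\dots,\eps_{N-1})$ put $x_k=\sum_{i<k}F^{k-1-i}b\,\eps_i$. The list $(Hx_k,x_k)_{k=1}^N$ has the form $\sum_i\eps_iv_i$, and the conditions $x_k\in\Omega_0$ place it in a box. As in \cite{sv,gfl}, give each coordinate of half-width $a$ the density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. The product density $\rho$ has mean zero, and its coordinate scores are independent and centered. Therefore
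\[
J_\rho(v_i)\le\pi^2\Bigl(\frac{\Ex|Hg|^2}{\Gamma^2}+\frac{\Ex|g|^2}{\Gamma'^2}\Bigr)<\frac\pi{2\eu}
\]
for a large $\Gamma'$ independent of $N$. Lemmas \ref{lem:game} and \ref{lem:fisher} give $0\in\Omega_N$ for all $N$.

\emph{Step 3: a density for case (b).} By adding a small multiple of the Euclidean norm, we may assume that $\|\cdot\|$ is a norm. Let $\Omega_0=\{\|x\|\le\Gamma\}$, and let $N$ exceed the state dimension. With indices modulo $N$, the periodic solution of $x_{k+1}=Fx_k+b\eps_k$ is
\[
x_k(\eps)=\sum_{j=0}^{N-1}b_j\eps_{k-1-j},\qquad b_j=(I-F^N)^{-1}F^jb .
\]
The Gaussian vector $g_N=\sum_{j<N}b_j\eta_j$ is nondegenerate, and $G_N=\Ex\|g_N\|$ tends to $\Ex\|g\|$. Define
\[
\varphi(x)=\Ex\|x+2g_N\|/G_N .
\]
This function is smooth, even and convex, with $\varphi(0)=2$ and $\|x\|\le G_N\varphi(x)$. Moreover,
\begin{equation}\label{eq:phi}
\sum_j(\partial_{b_j}\varphi)^2\le\frac\pi2,\qquad \sum_j\partial_{b_j}^2\varphi\le\frac12 .
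\end{equation}
The first bound is \eqref{eq:weak} for the functional $G_N\nabla\varphi(x)$. For the second, $\varphi_t(x)=\Ex\|x+tg_N\|/G_N$ satisfies the heat equation $\partial_t\varphi_t=t\sum_j\partial^2_{b_j}\varphi_t$, and $|\partial_t\varphi_t|\le1$ by the triangle inequality.

Put $t_0=8.9$ and
\[
\psi(t)=\begin{cases}1,&t\le t_0,\\ \cos^2\bigl(\pi(t-t_0)/8\bigr),&t_0\le t\le t_0+4,\\0,&t\ge t_0+4.\end{cases}
\]
Then $\theta=-\ln\psi$ is convex and nondecreasing, and
\begin{equation}\label{eq:psi}
\int_{t_0}^{t_0+4}\theta'\psi\,dt=1,\qquad \int_{t_0}^{t_0+4}\theta''\psi\,dt=\frac{\pi^2}8 .
\end{equation}
Define a probability density on $\R^N$ by
\begin{equation}\label{eq:rho}
\rho(\eps)\propto\exp\bigl(-|\eps|^2/18\bigr)\prod_{k=0}^{N-1}\psi\bigl(\varphi(x_k(\eps))\bigr).
\end{equation}
It is even, log-concave, invariant under cyclic shifts, and has a Lipschitz gradient. It vanishes outside the convex set
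\[
\mathcal K=\{\eps:\|x_k(\eps)\|\le12.9\,G_N\text{ for all }k\},
\]
which is compact because $b\eps_k=x_{k+1}-Fx_k$.

\emph{Step 4: its Fisher information.} Let $J_i$ be the Fisher information in the coordinate $\eps_i$. Almost everywhere on $\{\rho>0\}$, we have $(\partial_i\rho)^2/\rho=\partial_i^2\rho+\rho\,\partial_i^2(-\ln\rho)$. The first term integrates to zero. Hence
\[
J_i=\frac19+\sum_{k=0}^{N-1}\Ex_\rho\Bigl[\bigl(\theta''(\varphi)(\partial_{b_{k-1-i}}\varphi)^2+\theta'(\varphi)\,\partial^2_{b_{k-1-i}}\varphi\bigr)(x_k)\Bigr].
\]
By cyclic invariance, each $x_k$ can be replaced by $x_0$. The sum over $k$ then runs through all the $b_j$ at one point, and \eqref{eq:phi} gives
\begin{equation}\label{eq:J}
J_i\le\frac19+\Ex_\rho\Bigl[\frac\pi2\theta''(Y)+\frac12\theta'(Y)\Bigr],\qquad Y=\varphi(x_0(\eps)).
\end{equation}

Let $\rho_0$ be the probability density obtained by omitting the factor $k=0$ from \eqref{eq:rho}, and let $Q$ be the distribution function of $Y$ under $\rho_0$. Under the Gaussian factor alone, $x_0$ has the law of $3g_N$, so the mean of $Y$ is $\sqrt{3^2+2^2}$. Harg\'e's inequality gives $\Ex_{\rho_0}Y\le\sqrt{13}$.

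By Pr\'ekopa's theorem, $Q$ is log-concave. It is positive, hence locally Lipschitz, on $(2,\infty)$. Let $s\geq0$ be the right derivative of $\ln Q$ at $t_0$. Then $Q(t)\le Q(t_0)\eu^{s(t-t_0)}$ for all $t$, and $Q'\le s$ almost everywhere on $(t_0,\infty)$. If $s>0$, then
\[
\sqrt{13}\ge\int_0^{t_0}(1-Q)\,dt\ge t_0-Q(t_0)/s .
\]
So $s/Q(t_0)\le1/(t_0-\sqrt{13})$ in every case.

Under $\rho$, the law of $Y$ is $\psi\,dQ/\!\int\psi\,dQ$, and $\int\psi\,dQ\ge Q(t_0)$. On $(t_0,\infty)$ this law therefore has density at most $\psi/(t_0-\sqrt{13})$. Now \eqref{eq:psi} and \eqref{eq:J} yield
\[
J_i\le\frac19+\frac{\pi^3/16+1/2}{8.9-\sqrt{13}}<0.572<\frac\pi{2\eu}.
\]

\emph{Step 5: removal of periodicity.} By Lemmas \ref{lem:game} and \ref{lem:fisher}, applied to the coordinate vectors, there is a strategy $m_k(w_0,\dots,w_{k-1})$ such that $\eps=w-m\in\mathcal K$ for all $w\in[-1,1]^N$. The trajectory that starts at zero and is driven by this $\eps$ equals $x_k(\eps)-F^kx_0(\eps)$ for $0\le k\le N$. Its norm is at most $12.9\,G_N(1+\|F^k\|)$. There is a $k_0$ such that this is at most $\Gamma$ for all large $N$ and all $k_0\le k\le N$. Any state reached at time $k_0$ then belongs to $\Omega_{N-k_0}$. Hence no $\Omega_j$ is empty.
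\end{proof}

\subsection{Error Characteristics of the Observer}
Define
\[
c_r=13\sqrt r\,\bigl(1+\sqrt{\pi\ln r}\bigr),\qquad S_i=\Ex\Bigl\|\sum_{j\ge0}\Phi_{i+rj}\eta_j\Bigr\|\quad(0\le i<r).
\]

\begin{theorem}\label{thm:obs}
Let Assumptions \ref{as1} and \ref{as2} hold. Fix $L$, $M$ and $W$ as in Section \ref{sec:eso}, and a norm for $\zeta$. There is a continuous, piecewise linear, positively homogeneous function $\mu$ such that the observer \eqref{eq:obs}, \eqref{eq:rec}, \eqref{eq:fore} satisfies
\begin{equation}\label{eq:main}
\|\zeta(k)\|\le\Gamma\max_{j\le k}|w(j)|\qquad\text{for all }u,\ f\text{ and }k,
\end{equation}
where $\Gamma$ may be taken to be
\begin{enumerate}
\item[(1)] $13(1+\sqrt{\pi\ln r})\sum_{i<r}S_i$ for any norm, which is $13\,\Ex\|\zeta^\circ\|$ when $r=1$ and at most $\sqrt r\,c_r\Ex\|\zeta^\circ\|$ in general;
\item[(2)] $c_r\|\Phi\|_2$ for the Euclidean norm;
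\item[(3)] $4.14\,\|\Phi\|_2$ for the absolute value of a scalar $\zeta$ when $r=1$.
\end{enumerate}
For arbitrary initial states and bounded measurement noise, \eqref{eq:main} holds after adding an exponentially decaying term and a multiple of the noise bound. The constants in these two terms depend on the design.
\end{theorem}
\begin{proof}
Assume $\Phi\ne0$; otherwise take $\mu=0$. Splitting the convolution into residue classes modulo $r$ gives
\begin{equation}\label{eq:poly}
\zeta(k)=\sum_{i=0}^{r-1}HF^i\xi(k-i).
\end{equation}
Work in the reachable subspace of $(F^r,b)$, and put $g=\sum_jF^{rj}b\,\eta_j$, so that $S_i=\Ex\|HF^ig\|$. If $S_i=0$, then $HF^i$ vanishes on this subspace and the index $i$ is omitted. Define the seminorm
\[
\|x\|_\star=\max_i\|HF^ix\|/S_i .
\]
Each $\|HF^ig\|/S_i$ has mean one and, by \eqref{eq:weak}, is a $\sqrt{\pi/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration \cite{ledoux} bounds its centered moment generating function by $\exp(\pi t^2/4)$. Consequently $\Ex\|g\|_\star\le1+\sqrt{\pi\ln r}$.

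Put $\Gamma_0=13(1+\sqrt{\pi\ln r})$. Since $13>12.9$, we can choose $\beta_0<\vartheta<1$, both close to one, so that Lemma \ref{lem:inv}(b) applies to $(F^r/\beta_0,b)$ and $\|\cdot\|_\star$ with the bound $\vartheta\Gamma_0$. Let $\Omega$ be the resulting set. It contains $0$. By \eqref{eq:inv} and symmetry it contains $b(1-m)$ and $b(1+m)$ for some $m$, and hence $b$. Its span is then invariant under $F^r$, so $\Omega$ has nonempty interior.

Choose a symmetric polytope $\Pi$ with $\Omega\subset\Pi\subset\Omega/\vartheta$, and let $V$ be the norm with unit ball $\Pi$. Then $V(b)\le1$ and $\|x\|_\star\le\Gamma_0V(x)$. Put $\beta=\beta_0/\vartheta<1$. For $x\in\Pi$, apply \eqref{eq:inv} at $\vartheta x$ and multiply by $\beta$. This gives a number $m$ with
\[
F^rx+b(w-m)\in\beta\Pi\qquad\text{for all }|w|\le\beta .
\]
Choose such an $m$ at each vertex of $\Pi$. As in \cite{gc}, triangulate the boundary of $\Pi$ on these vertices and extend linearly over the resulting cones, which defines $\mu$. By convexity and scaling, $V(F^rx+b(w-\mu(x)))\le\beta V(x)$ whenever $|w|\le\beta V(x)$. Any excess of $|w|$ over $\beta V(x)$ adds at most its own size, since $V(b)\le1$. Therefore
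\begin{equation}\label{eq:iss}
V(\xi(k))\le\max\bigl\{\beta V(\xi(k-r)),\,|w(k)|\bigr\}.
\end{equation}
Together with \eqref{eq:poly}, this proves \eqref{eq:main} with $\Gamma=\Gamma_0\sum_iS_i$. Jensen's inequality gives $S_i\le\Ex\|\zeta^\circ\|$, which completes (1).

For the Euclidean norm, $\sum_iS_i\le\sqrt r\,\|\Phi\|_2$ by the Cauchy--Schwarz inequality, which gives (2). For (3), repeat the construction with $\|x\|_\star=|Hx|$, $\Gamma_0=4.14\|\Phi\|_2$ and Lemma \ref{lem:inv}(a), noting that $\sqrt{2\pi\eu}<4.14$.

Finally, initial errors and measurement noise make \eqref{eq:rec} return $w+d$ in place of $w$. The signal $d$ is a stable linear response to them and does not depend on $u$ or $m$. Write $\eps=(w+d-m)-d$. The response to $w+d-m$ is bounded by \eqref{eq:poly} and \eqref{eq:iss}, with input $w+d$ and a decaying initial term. All remaining contributions to $\zeta$ are stable linear responses to the initial errors and the noise.
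\end{proof}

\begin{remark}
No condition is placed on $B_0$. If a feedback $u=-KX$ stabilizes $x$, the deviation of the loop $u=-K\bar X$ from that ideal loop is a stable filter of $X-\bar X$. Theorem \ref{thm:obs} bounds this deviation even when the disturbance is mismatched or the zeros from $u$ to $y$ are unstable. The observer does not need to know a bound on $w$.
\end{remark}

\begin{remark}
Let $r=1$, and let $\mathcal S$ be a symmetric convex body that contains $\zeta^\circ$ with probability at least $1/2$. Every linear functional bounded by one on $\mathcal S$ then has standard deviation below $1.49$. The Gaussian isoperimetric inequality \cite{ledoux} gives $\Ex\|\zeta^\circ\|\le1+1.49/\sqrt{2\pi}<1.6$ in the norm of $\mathcal S$. Thus, if the linear observer keeps $\zeta$ in $\mathcal S$ half of the time under white noise, the forecaster keeps it in $21\mathcal S$ at all times, for every disturbance with $|w|\le1$.
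\end{remark}

\begin{remark}
The delay found in \cite{chen22} is not removed. The last $r$ increments are invisible in $y$, so no estimate of $f(k)$ has worst-case error below $r$ for $|w|\le1$. The forecaster changes how successive errors add up.
\end{remark}

\section{Optimal Rejection of a Matched Total Disturbance}
\label{sec:opt}
In this section the disturbance is input-equivalent, as is usual in ADRC. Let $v=u+f$ be the net input, and let $z=H_0x+D_0v$ be a performance output of any dimension.

\begin{assumption}\label{as3}
$E_0=B_0$, the pair $(A_0,B_0)$ is controllable, and the Riccati equation for the cost $\sum|z|^2$ has a stabilizing solution. That is, there are $P=P^\top$, $K_0$ and $R>0$ such that $A_0-B_0K_0$ is stable and, for all $x$ and $v$,
\begin{equation}\label{eq:ric}
|H_0x+D_0v|^2+(A_0x+B_0v)^\top P(A_0x+B_0v)-x^\top Px=R\,(v+K_0x)^2 .
\end{equation}
\end{assumption}

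The last requirement is the usual regularity condition of linear quadratic control. It holds when $(A_0,B_0,H_0,D_0)$ has no invariant zeros on the unit circle. Put
\begin{equation}\label{eq:sigma}
K=[K_0,1],\qquad \kappa_j=KA^jE,\qquad \sigma^2=R\sum_{j=0}^{r-1}\kappa_j^2 .
\end{equation}
The number $\sigma$ is the optimal $H_2$ cost from $w$ to $z$, as \eqref{eq:ric} and \eqref{eq:split} below also show.

\subsection{The Limit for All Controllers}
A \emph{controller} is any rule that gives $u(k)$ as a function of $y(0),\dots,y(k)$. It is \emph{admissible} if $x$ is bounded for every disturbance with $|w|\le1$. Its \emph{peak} is the supremum of $|z(k)|$ over these disturbances and all $k$. Let $\gamma^*$ be the infimum of the peak over admissible controllers.

The total disturbance may also contain unmodeled dynamics. To describe this, let $\ell^*$ be the supremum of the $\ell\ge0$ for which some controller keeps $x$ bounded whenever
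\begin{equation}\label{eq:unc}
|w(k)|\le1+\ell\max_{j<k}|z(j)|\qquad\text{for all }k\ge0 .
\end{equation}

\begin{theorem}\label{thm:opt}
Under Assumptions \ref{as1}--\ref{as3},
\[
\sigma\le\gamma^*\le c_r\sigma,\qquad \frac1{c_r\sigma}\le\ell^*\le\frac1\sigma .
\]
The peak bound $c_r\sigma$ and every margin $\ell<1/(c_r\sigma)$ are achieved by $u=-K\bar X$, with the gains of Lemma \ref{lem:uio} and a forecaster from Theorem \ref{thm:obs}. If $r=1$ and $z$ is scalar, $c_r$ may be replaced by $4.14$.
\end{theorem}
\begin{proof}
With $u=-K\bar X$, equation \eqref{eq:dead} gives
\[
v(k)+K_0x(k)=K\bigl(X(k)-\bar X(k)\bigr)=\sum_{j<r}\kappa_j\eps(k-j).
\]
Since $A_0-B_0K_0$ is stable, $x$ and $z$ are stable filters of $X-\bar X$. Take $\zeta=z$. Summing \eqref{eq:ric} along the impulse response gives $\|\Phi\|_2=\sigma$. By Theorem \ref{thm:obs},
\[
|z(k)|\le c_r\sigma\max_{j\le k}|w(j)| ,
\]
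with $4.14$ in place of $c_r$ in the scalar case with $r=1$. Bounded $w$ gives bounded $m$ by \eqref{eq:iss}, and hence bounded $x$. So $\gamma^*\le c_r\sigma$. Under \eqref{eq:unc} with $\ell c_r\sigma<1$, the same inequality gives $|w|\le1/(1-\ell c_r\sigma)$, so $x$ is bounded.

Conversely, fix any controller. Since $CA^jE=0$ for $j<r$, induction shows that $y(k)$ and $u(k)$ depend on $w$ only up to time $k-r$. By \eqref{eq:aug},
\begin{equation}\label{eq:split}
v(k)+K_0x(k)=u(k)+KX(k)=s(k)+\sum_{j<r}\kappa_jw(k-j),
\end{equation}
where $s(k)$ also depends on $w$ only up to time $k-r$. Therefore
\[
t(i)=\sum_{j=0}^{r-1}\kappa_j\Bigl(s(i+j)+\sum_{j<l<r}\kappa_lw(i+j-l)\Bigr)
\]
is determined before $w(i)$ is chosen. Choose $|w(i)|$ to give equality in \eqref{eq:unc}, and choose its sign so that $w(i)t(i)\ge0$.

Suppose $x$ stays bounded. Then so do $v$, $z$, $w$ and $s$, because $B_0\ne0$. Square \eqref{eq:split} and sum over $k<N$. Drop the terms $s(k)^2$, and group the cross terms by their most recent factor $w(i)$. Apart from a bounded number of boundary terms, this gives
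\[
\sum_{k<N}\bigl(v(k)+K_0x(k)\bigr)^2\ge\sum_{j<r}\kappa_j^2\sum_{i<N}w(i)^2+2\sum_{i<N}w(i)t(i)-O(1).
\]
By \eqref{eq:ric}, it follows that $\sum_{k<N}|z(k)|^2\ge\sigma^2\sum_{i<N}w(i)^2-O(1)$. Let $\bar z=\sup_k|z(k)|$. Then $|w(i)|\to1+\ell\bar z$, and dividing by $N$ yields
\[
\bar z\ge\sigma(1+\ell\bar z).
\]
For $\ell=0$ this proves $\gamma^*\ge\sigma$. For $\ell\ge1/\sigma$ it is impossible, which proves $\ell^*\le1/\sigma$.
\end{proof}

\begin{remark}\label{rem:r}
The factor $\sqrt r$ in $c_r$ is necessary. For the pure delay $y(k)=v(k-r)$ with $z=v$, we have $K_0=0$, $R=1$ and $\kappa_j=1$, so $\sigma=\sqrt r$. Equation \eqref{eq:split} gives $\gamma^*\ge r=\sqrt r\,\sigma$.
\end{remark}

The constant $R$ is a Bode-type integral. Let
\[
a(\lambda)=\det(I-\lambda A_0),\qquad Z(\lambda)=a(\lambda)\bigl(D_0+\lambda H_0(I-\lambda A_0)^{-1}B_0\bigr),
\]
so that $Z$ is a vector polynomial of degree at most $n$. Evaluating \eqref{eq:ric} on sinusoids gives $|Z|^2=R\,|\det(I-\lambda(A_0-B_0K_0))|^2$ on the unit circle. By Jensen's formula,
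\begin{equation}\label{eq:bode}
\ln R=\frac1{2\pi}\int_0^{2\pi}\ln|Z(\eu^{\mathrm i\omega})|^2\,d\omega .
\end{equation}

\begin{remark}
Let $r=1$ and $z=u+f$, and suppose $A_0$ has no eigenvalue on the unit circle. Then $Z=a$, and $\sigma$ is the product of the moduli of the unstable poles. This product, which governs Bode's sensitivity integral, thus also gives the least achievable peak of the uncanceled input within a factor $4.14$.
\end{remark}

\subsection{The Limit for Linear Controllers}
Let $\gamma_{\rm lin}$ be the infimum of the peak over admissible linear time-invariant controllers. The next theorem shows that the nonlinear term in \eqref{eq:obs} is needed. Its two halves are control versions of Sch\"affer's bound on matrix inverses \cite{sch} and of Queff\'elec's proof, by Gauss sums, that the bound has the right order \cite{que}.

\begin{theorem}\label{thm:lin}
Under Assumptions \ref{as1}--\ref{as3} with $r=1$, we have $\gamma_{\rm lin}\le\sqrt{\eu(n+1)}\,\sigma$. For every odd prime $p$, there is such a plant of order $n=2(p-1)$, with $z=u+f$, for which $\gamma^*<6$ and $\gamma_{\rm lin}\ge\sqrt p$.
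\end{theorem}
\begin{proof}
Use the gains of Lemma \ref{lem:uio} with $m=0$ and $u=-[K_1,1]\bar X$. Then $z=(Z/q)w$, where $q(\lambda)=\det(I-\lambda(A_0-B_0K_1))$. By controllability, $q$ can be any real polynomial of degree at most $n$ with $q(0)=1$.

Let $\tau^2=1+1/n$ and $\delta>0$. By the Fej\'er--Riesz theorem, $q$ can be chosen without zeros in $|\lambda|\le\tau$ and with $|Z|^2+\delta=R_\delta|q|^2$ on $|\lambda|=\tau$. The impulse response $\Phi$ of $Z/q$ then satisfies $\sum_j\tau^{2j}|\Phi_j|^2\le R_\delta$, so $\sum_j|\Phi_j|\le\sqrt{(n+1)R_\delta}$.

As $\delta\downarrow0$, $\ln R_\delta$ decreases to the mean of $\ln|Z|^2$ on $|\lambda|=\tau$. The function $\ln|\lambda^nZ(1/\lambda)|$ is subharmonic, so by \eqref{eq:bode} this mean is at most $\ln(\tau^{2n}R)\le\ln(\eu R)$. Since $R=\sigma^2$ for $r=1$, the upper bound follows.

For the example, let $\chi_p$ be a multiplicative character modulo $p$ of order $p-1$. Put
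\[
\alpha=p^{-1/(2p(p-1))},\qquad \lambda_j=\alpha\,\chi_p(j)\,\eu^{2\pi\mathrm ij/p}\quad(1\le j<p).
\]
For $1\le k<p(p-1)$, the sum $\sum_j\chi_p^k(j)\eu^{2\pi\mathrm ijk/p}$ equals $0$, $-1$, or a Gauss sum of modulus $\sqrt p$. For larger $k$, $(p-1)\alpha^k\le\sqrt p$. Hence $|\sum_j\lambda_j^k|\le\sqrt p$ for all $k\ge1$.

Take a minimal realization of $a(\lambda)y=\lambda v$ with $a(\lambda)=\prod_j(1-\lambda/\lambda_j)(1-\lambda/\bar\lambda_j)$. It has $r=1$, all invariant zeros at the origin, and no pole on the unit circle, so the assumptions hold. By \eqref{eq:bode}, $\sigma=\alpha^{-2(p-1)}=p^{1/p}\le3^{1/3}$. Theorem \ref{thm:opt} gives $\gamma^*\le4.14\,\sigma<6$.

For an admissible linear time-invariant controller, let $\Psi$ be the impulse response from $w$ to $v$. Then $\Psi_0=1$, and the peak is $\sum_k|\Psi_k|$. The corresponding $y$ is bounded, so its generating function is analytic in the unit disk. Thus $ay=\lambda v$ forces $\Psi(\lambda_j)=0$. Summing over $j$ gives
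\[
p-1=\Bigl|\sum_{k\ge1}\Psi_k\sum_j\lambda_j^k\Bigr|\le\sqrt p\sum_{k\ge1}|\Psi_k| .
\]
The peak is therefore at least $1+(p-1)/\sqrt p\ge\sqrt p$.
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}
The exact but delayed reconstruction that GMB-ESO shares with UIO has been used to forecast the increments of the total disturbance. With exact measurements and stable invariant zeros, Theorem \ref{thm:obs} shows that a disturbance with bounded increments then does no more harm than a random walk, up to a factor that depends only on the relative degree. Under Assumption \ref{as3}, Theorem \ref{thm:opt} shows that the ordinary linear quadratic gain, combined with this observer, is optimal within such a factor among all causal controllers. This holds both for the peak and for the uncertainty margin in \eqref{eq:unc}. The order of the zero dynamics does not enter the factor, whereas Theorem \ref{thm:lin} shows that it must enter for linear time-invariant controllers.

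Three points remain open. First, no bound has been given on the number of linear pieces of $\mu$, and no efficient construction is claimed. Secondly, $c_r$ exceeds the lower bound of Remark \ref{rem:r} by a factor of order $\sqrt{\ln r}$. Finally, the observer is stable under measurement noise, but its near-optimality has been proved only for exact measurements and matched disturbances.

\end{document}
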